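# Global Finite-Time Parameter Estimation Under Finite Excitation for Nonlinear Systems with Linear Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of constant parameters that enter linearly in a nonlinear system with measured state and a known, locally square integrable regressor. We construct a finite-dimensional hybrid estimator that needs no initialization. In the absence of noise, and from every initial state, it is exact by the end of any interval on which the filtered regressor reaches a chosen excitation level. Neither the location nor the length of that interval has to be known.

The matrix inverted to compute the estimate has condition number at most $8\sqrt{\kappa(1+\epsilon^2\kappa)}$. Here $\kappa$ is the normalized regressor energy since the interval began, and $\epsilon$ is a design parameter. The disturbance gain is of order $\sqrt{1+\epsilon^2\kappa}$, and the dimension grows like $\log(1/\epsilon)$. For two or more parameters, this growth is optimal among estimators with such a gain whose state depends continuously on the measurements.

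## 1 Introduction

### 1.1 Background

Finite-time estimators can replace persistence of excitation (PE) by excitation on a single interval, called finite excitation (FE). Johnson, Saoud, and Sanfelice [1, Theorem 4.5] prove such a result for a hybrid estimator and bound the condition number of its reset. Their theorem assumes that the regressor is bounded, and is Lipschitz and exciting on $[0,T]$. It also assumes that a threshold $\alpha$ lies below the excitation level and that the auxiliary states start at prescribed values.

The last requirement is essential to their method. If its memory state starts at a wrong value, the first reset is wrong, and the error stays nonzero unless further excitation triggers a second reset. Prescribed initial values also appear in the least-squares identifier of [2] and in finite-time dynamic regressor extension and mixing, where [4, Remark 6] points out the restriction. Other hybrid and fixed-time designs are given in [3, 5, 6].

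Several approaches allow an estimator to recover from a wrong state or a change of parameter. The nonsmooth laws of [7] rely on PE. The scheme of [8] uses a delay, so it is infinite dimensional and its window length is fixed in advance. The method of [9] detects parameter changes and converges exponentially.

Periodic restarts do not solve the problem, since a restart can split the only exciting interval into two uninformative parts. Restarting upon inconsistent data has the same defect. We know of no earlier finite-dimensional estimator for these systems that is exact from every initial state under FE on an interval of unknown length.

### 1.2 Contributions

- **Global convergence under finite excitation.** Theorem 4.2 gives exact noise-free estimation from every initial state of the estimator, by the same deadline as [1]. The exciting interval may start at any time, and the regressor need only be locally square integrable. The threshold condition of [1] is retained. Under the hypotheses of [1], our condition number bound is smaller than theirs whenever there are at least two parameters (Remark 4.3).
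- **Robustness from every initial state.** Theorem 5.1 bounds the error using only the perturbations that act after the exciting interval begins. For measurement noise it also assumes a bounded regressor and Lipschitz dynamics.
- **A lower bound on the dimension.** Theorem 5.2 shows that the dependence of our dimension on $\epsilon$ has the optimal order, and that no finite dimension permits $\epsilon=0$. It concerns two or more parameters and estimators whose state is continuous in the measurements.

For $n$ plant states and $p$ parameters, the estimator has $O(np+p^4\log(p/\epsilon))$ states, compared with $O(np+p^2)$ in [1]. Its jump map is discontinuous in the regressor-dependent variables. As in [1], monotonicity of the error is guaranteed only from prescribed initial states. Remark 5.3 shows that such a restriction is unavoidable for $p\ge2$.

We use the filters of [1] and a least-squares reset as in [2]. The square root in the condition number is the familiar benefit of working with triangular factors [13]. Keeping a list of time segments and merging neighbors is the histogram technique of sliding-window algorithms [10, 11], which was extended to matrices in [12]. The memory bounds of those algorithms grow with the window length or the range of the data. The new ingredient here is the merging test (4), under which the list has bounded length for all data.

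### 1.3 Organization of the Paper

Section 2 fixes notation, and Section 3 defines the estimator. Sections 4 and 5 treat convergence and robustness, and Section 6 concludes. The Appendix proves Lemma 4.5.

## 2 Preliminaries

### 2.1 Notation

The symbol $|\cdot|$ is the Euclidean norm or its induced matrix norm, and $\operatorname{cond}(R)=|R||R^{-1}|$. The cone of symmetric positive semidefinite $k\times k$ matrices is $\mathbb S^k_+$, and matrix inequalities refer to its order. The indicator function of a set $E$ is $1_E$.

Given $\lambda>0$, we write
$$(\mathcal Fg)(t)=\int_0^t e^{-\lambda(t-s)}g(s)\,ds .$$
By Young's convolution inequality, $\|\mathcal Fg\|_{L^2}\le\|g\|_{L^2}/\lambda$.

### 2.2 Preliminaries on hybrid systems

Following [14], a hybrid system flows according to $\dot\xi=F(\xi)$ on a set $C$ and jumps according to $\xi^+=G(\xi)$ on a set $D$. Solutions are indexed by ordinary time $t$ and the jump count $j$. They are locally absolutely continuous during flows and satisfy the flow equation almost everywhere. The $k$th jump occurs at time $t_k$, and $t_0=0$.

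## 3 Hybrid Finite-Time Estimation Algorithm

### 3.1 Problem Statement

Consider the plant
$$\dot x=f(x,u(t))+\phi(t)\theta. \tag{1}$$
The state $x\in\mathbb R^n$ is measured, $f$ is known and continuous, and $u$ is known, measurable, and locally bounded. The regressor $\phi(t)\in\mathbb R^{n\times p}$ is known and locally square integrable. The constant $\theta\in\mathbb R^p$ is unknown, and $\tilde\theta=\theta-\hat\theta$ is the estimation error.

Fix design parameters $\lambda,\alpha>0$. For $0\le t'<t$, let $\psi_{t'}=\mathcal F(1_{[t',\infty)}\phi)$ and
$$\mu(t',t)=\lambda_{\min}\Big(\int_{t'}^{t}\psi_{t'}^\top\psi_{t'}\,ds\Big),\qquad 
\kappa(t',t)=\frac1{\lambda^2\alpha}\Big|\int_{t'}^{t}\phi^\top\phi\,ds\Big|. \tag{2}$$
The number $\mu(t',t'+T)$ is the excitation level used in [1].

**Problem Statement:** Design a finite-dimensional estimator such that, from every initial state, $\hat\theta=\theta$ at each time $t$ for which $\mu(t',t)\ge\alpha$ for some $t'\ge0$.

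### 3.2 Problem Solution

Choose $\epsilon\in(0,1/4]$ and set
$$b=8/\epsilon^2,\qquad L=\lceil\log_{3/2}(64pb)\rceil,\qquad M=(p+1)(pL+2). \tag{3}$$
For $Q\in\mathbb S_+^p$ and $c>0$, define
$$\chi(Q)=1+|Q|/b,\qquad S(Q,c)=Q(Q+cI)^{-1}=I-c(Q+cI)^{-1}.$$
The matrix $S(Q,c)$ is nondecreasing in $Q$ and nonincreasing in $c$. We call a pair $Q_-\le Q_+$ in $\mathbb S^p_+$ *close* if
$$S\big(Q_+,\,b\chi(Q_-)\big)\le\frac2b\Big(Q_-+\frac1{8\chi(Q_+)}I\Big). \tag{4}$$

The interconnection $\mathcal H$ of the plant and the estimator has state
$$\xi=(x,\hat\theta,\psi,\eta,W_0,W_1,\dots,W_M,\ell,\rho,\tau).$$
Its state space $\mathcal X$ is given by $x,\eta\in\mathbb R^n$, $\hat\theta\in\mathbb R^p$, $\psi\in\mathbb R^{n\times p}$, $W_i\in\mathbb S_+^{p+1}$, $\ell,\tau\ge0$, and $\rho\in[0,1]$. The variable $\tau$ serves only as the time argument of $u$ and $\phi$, and it starts at zero.

The flow set is $C=\mathcal X$ and the jump set is $D=\{\xi\in\mathcal X:\rho=1\}$. Let $y=x+\eta$ and $Z=[\,\psi\ \ y\,]$. During flows, $x$ obeys (1), the variables $\hat\theta,W_1,\dots,W_M$ are constant, and
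$$\begin{aligned}
\dot\psi&=-\lambda\psi+\phi(\tau), & \dot\eta&=-\lambda y-f(x,u(\tau)), & \dot W_0&=Z^\top Z,\\
\dot\ell&=1, & \dot\rho&=\lambda+\frac{64}{\lambda^2\alpha}|\phi(\tau)|^2, & \dot\tau&=1 .
\end{aligned} \tag{5}$$

We call $W_1,W_2,\dots$ the *records*. They are ordered from newest to oldest. For the current list, $Q_i$ denotes the upper-left $p\times p$ block of $W_1+\dots+W_i$, and $Q_0=0$. A jump consists of four steps.

1. **Insert.** Place the *packet*
$$B=\frac8\alpha\Big(W_0+\frac{Z^\top Z}{\lambda^2\ell}\Big)$$
at the front of the list. The second term is omitted if $\ell=0$.
2. **Merge.** While $(Q_{i-1},Q_{i+1})$ is close for some $i\ge1$, take the least such $i$ and replace the two records $W_i,W_{i+1}$ by their sum.
3. **Update.** Let $i^*$ be the least index with $Q_{i^*}\ge I$. If it exists and $Q_{i^*-1}>0$, factor
$$W_1+\dots+W_{i^*-1}=\begin{bmatrix}R&q\\0&q_0\end{bmatrix}^\top\begin{bmatrix}R&q\\0&q_0\end{bmatrix}$$
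with $R$ upper triangular, and set $\hat\theta^+=R^{-1}q$. Otherwise leave $\hat\theta$ unchanged.
4. **Reset.** Pad the old end of the list with zeros to length $M$. Set $\psi^+=0$, $\eta^+=-x$, $W_0^+=0$, and $\ell^+=\rho^+=0$. Leave $x$ and $\tau$ unchanged.

Lemma 4.7 shows that fewer than $M$ records survive Step 2, so the jump map is well defined. Since $\phi$ is locally square integrable, bounded time intervals contain finitely many jumps.

Step 3 uses the longest stored window that has *not* reached the excitation threshold. That window lies inside every window that ends at the same time and has reached the threshold. The test (4) ensures that it is still informative enough to determine $\theta$.

**Remark 3.1.** Records can be stored as triangular factors and added by orthogonal transformations, so Step 3 does not need the normal equations. Multiplying (4) on both sides by $Q_++b\chi(Q_-)I$ gives an equivalent test without an inverse.

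## 4 Convergence Analysis

The following is our only excitation hypothesis.

**Assumption 4.1.** There exist $t'\ge0$ and $T>0$ such that $\mu(t',t'+T)\ge\alpha$.

Let $\mathcal X_0\subset\mathcal X$ be the set on which $\psi=0$, $\eta=-x$, $W_0=\dots=W_M=0$, and $\ell=\rho=0$.

**Theorem 4.2.** *Let $\lambda,\alpha>0$ and $\epsilon\in(0,1/4]$. Suppose that $\phi$ is locally square integrable and satisfies Assumption 4.1. Then every solution to $\mathcal H$, from any initial state of the plant and the estimator, satisfies*
$$\hat\theta(t,j)=\theta\qquad\text{for all }(t,j)\in\operatorname{dom}\xi\text{ with }t\ge t'+T. \tag{6}$$
*For each such $(t,j)$, the $j$th jump updates the estimate, and its matrix $R$ satisfies*
$$\operatorname{cond}(R)\le8\sqrt{\kappa(1+\epsilon^2\kappa)},\qquad \kappa=\kappa(t',t). \tag{7}$$
*If moreover $\xi(0,0)\in\mathcal X_0$, then $|\tilde\theta|$ is nonincreasing, and every update made up to any time $t$ satisfies (7) with $\kappa=\kappa(0,t)$.*

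The state reached after a memory fault or a change of $\theta$ is an admissible initial state. Hence one exciting interval after such an event restores exactness, and the event need not be detected.

**Remark 4.3.** Under the hypotheses of [1, Theorem 4.5], we have $t'=0$, $\alpha<\mu(0,T)$, and the Frobenius norm of $\phi$ is at most $\phi_M$. Put $\psi_M=\phi_M/\lambda$ and $\bar\kappa=\psi_M^2T/\alpha$. Then $\kappa(0,T)\le\bar\kappa$, and taking the trace of the first integral in (2) gives $\bar\kappa>p$.

For an adaptation gain $\gamma>0$, the bound of [1] is $(1+\sigma)/(1-\sigma)$, where
$$1-\sigma^2=\frac{2\gamma\alpha}{(1+\gamma\psi_M^2T)^2}\le\frac1{2\bar\kappa}.$$
For $p\ge2$ and every $\gamma$, it follows that
$$\frac{1+\sigma}{1-\sigma}\ge\frac{4\sigma^2}{1-\sigma^2}\ge8\bar\kappa-4>8\sqrt{\bar\kappa(1+\epsilon^2\bar\kappa)} .$$
The last step uses
$$(\bar\kappa-\tfrac12)^2-\bar\kappa(1+\bar\kappa/16)=(15\bar\kappa-2)(\bar\kappa-2)/16>0.$$
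For $p=1$, both condition numbers equal one.

**Example 4.4.** The five-parameter example in [1] has $\phi_M=6.642$, $\lambda=0.1$, $T=2.93$, and $\alpha=0.2$. The bound reported there is $1.67\times10^9$. For the same regressor signal and $\epsilon=10^{-3}$, the bound (7) at $t=T$ is below $2100$. For the spacecraft example, the bound $177.3$ becomes less than $33$. These figures compare guarantees and are not simulation results.

### 4.1 Proof of Theorem 4.2

Lemma 4.5 shows that resetting the filter loses little excitation. Lemmas 4.6 and 4.7 give the two properties of the merging test. Lemma 4.8 then describes the window selected in Step 3.

Let $B_k$ be the packet formed at the $k$th jump, and let $A_k$ be its upper-left $p\times p$ block. Write
$$P_{s,j}=A_s+\dots+A_j,\qquad I_k=[t_{k-1},t_k],\qquad \ell_k=t_k-t_{k-1}.$$
Call the index $k$ *regular* if $k\ge2$, or if $k=1$ and $\xi(0,0)\in\mathcal X_0$.

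The clock in (5) ensures that
$$\int|\phi|^2ds\le\lambda^2\alpha/64\quad\text{over each interval of flow}. \tag{8}$$
It also gives $0<\ell_k\le1/\lambda$ for regular $k$. For such $k$, define
$$\|z\|_k^2=\int_{I_k}|z|^2ds+\frac{|z(t_k)|^2}{\lambda^2\ell_k},$$
where the endpoint value is taken before the jump. On a regular interval $I_k$ we have $\psi=\mathcal F(1_{I_k}\phi)$, and
$$v^\top A_kv=\frac8\alpha\|\psi v\|_k^2,\qquad 
\begin{bmatrix}-\vartheta\\1\end{bmatrix}^\top B_k\begin{bmatrix}-\vartheta\\1\end{bmatrix}=\frac8\alpha\|y-\psi\vartheta\|_k^2 \tag{9}$$
for all $v,\vartheta\in\mathbb R^p$.

**Lemma 4.5.** *Let $s,\dots,j$ be regular, let $g$ be locally square integrable, and set $z_k=\mathcal F(1_{I_k}g)$. Then*
$$\|z_k\|_k\le\frac{\|g\|_{L^2(I_k)}}\lambda,\qquad 
\Big\|\sum_{k=s}^jz_k\Big\|_{L^2[0,\infty)}^2\le4\sum_{k=s}^j\|z_k\|_k^2 .$$

The proof is in the Appendix. Combining the first inequality with (8) and (9), we obtain for regular $k$
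$$A_k\le\frac8{\lambda^2\alpha}\int_{I_k}\phi^\top\phi\,ds\le\frac18I. \tag{10}$$

**Lemma 4.6.** *If $(Q_-,Q_+)$ is close and $Q_-\le P\le Q_+$, then*
$$P\le4\chi(P)Q_-+\tfrac12I.$$

*Proof.* Let $c=b\chi(Q_-)$, so that $|P|+c\le2b\chi(P)$. Comparing eigenvalues, and then using the monotonicity of $S$ and (4), we get
$$P\le(|P|+c)S(P,c)\le2b\chi(P)S(Q_+,c)\le4\chi(P)Q_-+\frac{\chi(P)}{2\chi(Q_+)}I .$$
Finally, $\chi(P)\le\chi(Q_+)$. ∎

The factor multiplying $Q_-$ depends on $P$ and not on $Q_+$. This matters because $Q_+$ may contain arbitrarily large initial records.

**Lemma 4.7.** *A nondecreasing sequence $X_0\le X_1\le\cdots$ in $\mathbb S^p_+$ in which no consecutive pair is close has at most $M/2$ terms. Consequently, Step 2 leaves fewer than $M$ records.*

*Proof.* Put $\chi_k=\chi(X_k)$ and $\delta_k=1/(8\chi_k)$. Let $r_k$ be the number of eigenvalues of $X_k$ that are at least $\delta_k/(4p)$. The ordered eigenvalues are nondecreasing in $k$ and the threshold is nonincreasing. Thus $r_k$ is nondecreasing, with values in $\{0,\dots,p\}$.

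Consider a run of indices $k_0\le k\le k_1$ on which $r_k=r$. We claim that $k_1-k_0\le rL$. Set
$$\bar\chi=\chi_{k_0},\qquad c=b\bar\chi,\qquad H_k=c\,S(X_k,c),$$
and let $h_{k,1}\ge\dots\ge h_{k,p}$ be the eigenvalues of $H_k$. We have $H_k\le X_k$ and $H_k\le H_{k+1}\le cI$.

Let $k_0\le k<k_1$. The pair $(X_k,X_{k+1})$ violates (4), and $c\le b\chi_k$. Hence there is a vector $v$ with
$$v^\top H_{k+1}v\ \ge\ c\,v^\top S(X_{k+1},b\chi_k)v\ >\ 2\bar\chi\,v^\top(H_k+\delta_{k+1}I)v .$$
All generalized eigenvalues of $H_{k+1}+\delta_{k+1}I$ relative to $H_k+\delta_{k+1}I$ are at least one, and by this inequality one of them exceeds $2\bar\chi$. Taking determinants gives
$$\prod_{i=1}^p\frac{h_{k+1,i}+\delta_{k+1}}{h_{k,i}+\delta_{k+1}}>2\bar\chi .$$

For $i>r$ we have $h_{k+1,i}<\delta_{k+1}/(4p)$. The product of these factors is therefore at most $(1+\frac1{4p})^p<4/3$. For $i\le r$, the factor is at most $h_{k+1,i}/h_{k,i}$. Therefore
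$$\prod_{i\le r}\frac{h_{k+1,i}}{h_{k,i}}\ge\frac32\bar\chi. \tag{11}$$

Since $ca/(a+c)\ge\frac12\min\{a,c\}$ for $a\ge0$, we have $h_{k_0,i}\ge1/(64p\bar\chi)$ for $i\le r$. Also $h_{k_1,i}\le b\bar\chi$. Multiplying (11) over the run yields
$$\big(\tfrac32\bar\chi\big)^{k_1-k_0}\le(64pb\bar\chi^2)^r\le\big(\tfrac32\bar\chi\big)^{rL},$$
where we used (3), $L\ge2$, and $\bar\chi\ge1$. This proves the claim.

The sequence thus has at most $\sum_{r=0}^p(1+rL)=M/2$ terms. If Step 2 ends with $N$ records, this bound applies to $Q_0,Q_2,\dots,Q_{2\lfloor N/2\rfloor}$. Hence $\lfloor N/2\rfloor+1\le M/2$, and $N<M$. ∎

**Lemma 4.8.** *Suppose that $s\le j$ is regular and $P_{s,j}\ge I$. Then the $j$th jump updates the estimate using only packets with indices greater than $s$, and*
$$\frac1{8\chi(P_{s,j})}I\le R^\top R\le P_{s,j}. \tag{12}$$

*Proof.* Each record is a sum of consecutive entries of the sequence formed by $B_j,\dots,B_1$, the initial records, and the padding zeros. We first establish an invariant. If a regular packet $B_k$ belongs to record $i$, then
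$$P_{k,j}\le4\chi(P_{k,j})\,Q_{i-1}+\tfrac12I. \tag{13}$$

For a newly inserted packet, (13) follows from (10). For an older packet, an insertion adds the same positive semidefinite matrix to $P_{k,j}$ and to $Q_{i-1}$. This preserves (13), since $4\chi\ge1$ and $\chi$ is nondecreasing.

When records $i$ and $i+1$ are merged, each regular packet in them satisfies $Q_{i-1}\le P_{k,j}\le Q_{i+1}$. Lemma 4.6 then gives (13) afresh. For every other packet, the sum of the strictly newer records is unchanged. This proves the invariant.

Now let $B_s$ belong to record $i$ after Step 2. Then $Q_i\ge P_{s,j}\ge I$, so $i^*$ exists and $i^*\le i$. Records $1,\dots,i^*-1$ contain only packets newer than $B_s$, and hence $Q_{i^*-1}\le P_{s,j}$.

If $i^*=i$, put $k=s$. Otherwise let $B_k$ be the oldest packet of record $i^*$, so that $P_{k,j}=Q_{i^*}$. In both cases $B_k$ belongs to record $i^*$ and $I\le P_{k,j}\le P_{s,j}$. By (13),
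$$\tfrac12I\le4\chi(P_{s,j})\,Q_{i^*-1}.$$
Thus the update takes place, and (12) follows from $R^\top R=Q_{i^*-1}$. ∎

*Proof of Theorem 4.2.* Fix $(t,j)\in\operatorname{dom}\xi$ with $t\ge t'+T$. Choose $j'$ with $(t',j')\in\operatorname{dom}\xi$, and put $s=j'+2$. The intervals $I_s,\dots,I_j$ are regular and lie in $[t',t]$. The remainder of $[t',t]$ lies in at most two intervals of flow. If $j<s$, we interpret $P_{s,j}$ as zero.

Let $|v|=1$ and split the input $1_{[t',t]}\phi v$ accordingly. By (8), each of the two end pieces has a filtered $L^2$ norm of at most $\sqrt\alpha/8$. Lemma 4.5 and (9) then give
$$\sqrt\alpha\le\|\psi_{t'}v\|_{L^2[t',t]}\le\frac{\sqrt\alpha}4+2\Big(\frac\alpha8\,v^\top P_{s,j}v\Big)^{1/2}.$$
Hence $P_{s,j}\ge\frac98I$, and in particular $j\ge s$. By (10), $|P_{s,j}|\le8\kappa$, so $\chi(P_{s,j})\le1+\epsilon^2\kappa$. Lemma 4.8 yields
$$\frac1{8(1+\epsilon^2\kappa)}I\le R^\top R\le8\kappa I, \tag{14}$$
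which proves (7).

The factorization in Step 3, together with (9), gives
$$|R\tilde\theta(t,j)|^2=|R\theta-q|^2\le\frac8\alpha\sum_{k=s}^j\|y-\psi\theta\|_k^2. \tag{15}$$
On a regular interval, $w=y-\psi\theta$ starts at zero and satisfies $\dot w=-\lambda w$. The right side of (15) therefore vanishes, which proves (6).

Finally, let $\xi(0,0)\in\mathcal X_0$. All packets are then regular and the initial records are zero, so every update returns $\theta$. Thus $|\tilde\theta|$ is nonincreasing. An update at jump $j$ requires $P_{1,j}\ge I$, so Lemma 4.8 with $s=1$ and (10) give the last assertion. ∎

### 4.2 Removing the Threshold

If only exactness is required, the condition on the excitation level can be dropped at the cost of an arbitrarily short delay. Given $\Delta>0$, modify $\mathcal H$ in three ways:

- Use $\dot\rho=1/\Delta$.
- Call a pair close when $\ker Q_-=\ker Q_+$.
- In Step 3, use $W_1+\dots+W_i$ for the least $i$ with $Q_i>0$, if there is one.

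This rule is analogous to keeping the most recent spanning forest of a graph stream [15].

**Proposition 4.9.** *The modified estimator needs at most $2p+1$ records. If $\int_{t'}^{t'+T}\phi^\top\phi\,ds>0$ for some $t'\ge\Delta$, then from every initial state, $\hat\theta(t,j)=\theta$ whenever $t\ge t'+T+\Delta$.*

*Proof.* After merging, the ranks of $Q_0,Q_2,\dots$ increase strictly, which bounds the length of the list.

For regular $k$, $A_kv=0$ holds exactly when $\phi v=0$ almost everywhere on $I_k$. Since $t_1\le t'$ and $t_j\ge t'+T$, we have $P_{2,j}>0$.

Let $B_2$ belong to record $i$. If it was never merged, then $Q_i=P_{2,j}>0$. Otherwise, $\ker Q_{i-1}=\ker P_{2,j}$ held at its last merge, and later insertions preserve this equality. Then $Q_{i-1}>0$. In both cases the update uses only regular packets and returns $\theta$. ∎

No estimator with this property can be robust uniformly in the regressor. After an exciting interval, append another exciting interval of arbitrarily small amplitude, and add the disturbance $\phi v$ to (1) during it. The new data are exact for $\theta+v$, so an arbitrarily small disturbance causes the error $|v|$. We therefore keep the threshold in what follows.

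## 5 Robustness Analysis

### 5.1 Robustness Under Finite Excitation

Let the plant be
$$\dot x=f(x,u)+\phi\theta+d,$$
where $d$ is locally square integrable. Let the estimator use $x+\nu$ in place of $x$, where $\nu$ is measurable and locally bounded.

**Theorem 5.1.** *Suppose that $\mu(t',t)\ge\alpha$, and let $\kappa=\kappa(t',t)$. If $\nu=0$, then from every initial state*
$$|\tilde\theta(t,j)|\le8\sqrt{1+\epsilon^2\kappa}\;\frac{\|d\|_{L^2[t',t]}}{\lambda\sqrt\alpha}. \tag{16}$$
*For general $\nu$, suppose also that $f$ is $L_x$-Lipschitz in $x$, uniformly in $u$, and that $|\phi|\le\phi_M$ on $[t',t]$. Then (16) holds with $\|d\|_{L^2[t',t]}$ replaced by*
$$\|d\|_{L^2[t',t]}+(L_x+4\omega)\sqrt{t-t'}\,\sup_{[t',t]}|\nu|,\qquad \omega=\lambda+\frac{64\phi_M^2}{\lambda^2\alpha}.$$

*Proof.* The jump times, the merges, and the matrix $R$ do not depend on $d$ or $\nu$. Hence (14) and (15) remain valid with $y=x+\nu+\eta$. On a regular interval $I_k$,
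$$(y-\psi\theta)(s)=\mathcal F(1_{I_k}g)(s)+\nu(s)-e^{-\lambda(s-t_{k-1})}\nu(t_{k-1}),$$
where $g=d-\lambda\nu+f(x,u)-f(x+\nu,u)$. For $\nu=0$, Lemma 4.5 and (14)–(15) give (16).

In general, put $\bar\nu=\sup_{[t',t]}|\nu|$ and work in the norm $(\sum_k\|\cdot\|_k^2)^{1/2}$. By Lemma 4.5, the filtered term contributes at most
$$\lambda^{-1}\big(\|d\|_{L^2[t',t]}+(\lambda+L_x)\sqrt{t-t'}\,\bar\nu\big).$$
The other two terms together are pointwise at most $2\bar\nu$. Since $\ell_k\ge1/\omega$ and $\omega\ge\lambda$, the square of their contribution is at most
$$4\bar\nu^2\sum_k\ell_k\big(1+(\lambda\ell_k)^{-2}\big)\le8\bar\nu^2(\omega/\lambda)^2(t-t').$$
The result follows from $\lambda+2\sqrt2\,\omega\le4\omega$. ∎

If $\phi$ is bounded and $\mu(t-T,t)\ge\alpha$ for all $t\ge T$, we may take $t'=t-T$. The resulting gains are uniform in time and in the initial state. The gain from $\nu$ contains the clock rate $\omega$, and we do not claim that it improves on the noise gains in [1].

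### 5.2 Limits of Finite-Dimensional Estimators

We say that a causal estimator, started from a fixed state, has *continuous memory of dimension $m$* if it has a state $\zeta(t)\in\mathbb R^m$ with two properties:

- For each $\phi|_{[0,t]}$, the state $\zeta(t)$ is a continuous function of $x|_{[0,t]}$ in the uniform norm.
- Later estimates depend on $x|_{[0,t]}$ only through $\zeta(t)$.

The estimator may store the entire regressor and depend on it discontinuously. The estimator of Section 3 belongs to this class, because its discrete decisions do not involve the measurements.

**Theorem 5.2.** *Let $p\ge2$, and consider the scalar plant $\dot x=-\lambda x+\phi\theta+d$ with $x(0)=0$. Let $\Gamma$ be nondecreasing. Suppose that an estimator with continuous memory of dimension $m$ satisfies*
$$|\tilde\theta(t)|\le\Gamma\big(\kappa(t',t)\big)\frac{\|d\|_{L^2[t',t]}}{\lambda\sqrt\alpha}\qquad\text{whenever }\mu(t',t)\ge\alpha, \tag{17}$$
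*for all $\theta$ and all smooth, compactly supported $\phi$ and $d$. Then*
$$\limsup_{\kappa\to\infty}\Gamma(\kappa)/\sqrt\kappa>0.$$
*If $\Gamma(\kappa)=c_0\sqrt{1+\epsilon^2\kappa}$ with $c_0\ge1$ and $\epsilon>0$, then*
$$m>(p-1)\,\frac{\ln(1/(6\epsilon))}{\ln(12c_0)}. \tag{18}$$

Together with Theorem 5.1, this shows that for fixed $p\ge2$ the least dimension of continuous memory achieving (16) on this plant is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.

The proof combines blocks of rapidly decreasing size, as in [10], with an antipodal argument of the kind used in [16]. We use the Borsuk–Ulam theorem: for $N>m$, a continuous map from the unit sphere of $\mathbb R^N$ to $\mathbb R^m$ takes equal values at some pair of antipodal points.

*Proof.* **Test signals.** Divide time into slots of equal length. Let $\beta$ be a smooth bump supported inside one slot, with $\|\beta\|_{L^2}=1$ and $\|\dot\beta\|_{L^2}=\lambda$. Such a bump and slot length exist by scaling. Let $\beta_i$ be its translate to slot $i$.

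Given rows $a_i\in\mathbb R^p$ and labels $y_i\in\mathbb R$, set
$$\phi=\sqrt\alpha\sum_i(\dot\beta_i+\lambda\beta_i)a_i^\top,\qquad x=\sqrt\alpha\sum_i\beta_iy_i .$$
For any $\theta$, these signals solve the plant equation with
$$d=\sqrt\alpha\sum_i(\dot\beta_i+\lambda\beta_i)(y_i-a_i^\top\theta).$$
On a window made of whole slots, we have
$$\mu=\alpha\lambda_{\min}\Big(\sum a_ia_i^\top\Big),\qquad\kappa=2\Big|\sum a_ia_i^\top\Big|,\qquad\frac{\|d\|_{L^2}^2}{\lambda^2\alpha}=2\sum(y_i-a_i^\top\theta)^2. \tag{19}$$

**Two histories with the same state.** Let $K=\lfloor m/(p-1)\rfloor$. Take any numbers $\Lambda_0,\dots,\Lambda_K$ with $\Lambda_0=2$ and $\Lambda_k\ge2\Lambda_{k-1}$. For $k=K,K-1,\dots,0$ in turn, present block $k$. It consists of the rows $\Lambda_ke_1,\dots,\Lambda_ke_{p-1}$, where the $e_i$ are coordinate vectors, and has label vector $\Lambda_kz_k\in\mathbb R^{p-1}$.

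The resulting state is continuous in $z=(z_0,\dots,z_K)$, and $(K+1)(p-1)>m$. Hence some unit vector $z$ and its opposite $-z$ give the same state. Choose $k$ maximizing $|z_k|$. In both experiments, present one more row
$$(\Lambda_kz_k/|z_k|,\,2)$$
with label zero. The two final estimates coincide.

**The window starting at block $k$.** Write $v=(v',v_p)$ and $a=\Lambda_kz_k^\top v'/|z_k|$. Since $(a+2v_p)^2\ge v_p^2-a^2/3$, the rows in this window satisfy
$$\sum(a_i^\top v)^2\ge\Lambda_k^2|v'|^2+(a+2v_p)^2\ge\tfrac23\Lambda_k^2|v'|^2+v_p^2\ge|v|^2. \tag{20}$$
Thus $\mu\ge\alpha$. Moreover, $\kappa\le2(\frac43\Lambda_k^2+\Lambda_k^2+4)\le9\Lambda_k^2$.

Assign to the two experiments the parameters $\pm\theta$, where $\theta=(z_k,-\Lambda_k|z_k|/2)$. The residuals of block $k$ and of the last row vanish. With $\Lambda_{-1}=0$, (19) gives in both experiments
$$\frac{\|d\|_{L^2}}{\lambda\sqrt\alpha}=\Big(2\sum_{i<k}\Lambda_i^2|z_i-z_k|^2\Big)^{1/2}\le4\Lambda_{k-1}|z_k|$$
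on the window. One of the two errors is at least $|\theta|\ge\Lambda_k|z_k|/2>0$. By (17), we conclude that
$$1\le k\le K\qquad\text{and}\qquad\Gamma(9\Lambda_k^2)\ge\frac{\Lambda_k}{8\Lambda_{k-1}}. \tag{21}$$

**Choice of the scales.** If $\Gamma(\kappa)=o(\sqrt\kappa)$, the $\Lambda_k$ can be chosen successively so large that (21) fails for every $k$. This contradiction proves the first assertion.

For the second, take $\Lambda_k=2(12c_0)^k$. Then (21) gives $\sqrt{1+9\epsilon^2\Lambda_K^2}\ge3/2$. Hence $6\epsilon(12c_0)^K>1$, and (18) follows from $m\ge(p-1)K$. ∎

**Remark 5.3.** For $p\ge2$, no time-invariant estimator with property (6) satisfies $|\tilde\theta(t)|\le c\,|\tilde\theta(0)|$ for all initial states and all regressors with one constant $c$.

To see this, present the rows $\Lambda e_1,\dots,\Lambda e_{p-1}$ with zero labels, where $\Lambda\ge2$. Regard the state reached as a new initial state. Choose a true parameter $\theta'$ at distance one from its estimate, with $|\theta_1'|\ge1$. Now present the row $\Lambda e_1+2e_p$ with its exact label $y=\Lambda\theta_1'+2\theta_p'$.

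The entire history is noise free for the parameter $(0,\dots,0,y/2)$, and it is exciting by (20). The estimator must therefore return that vector. Its distance from $\theta'$ is at least $\Lambda/2$, although the initial error was one.

## 6 Conclusion

One interval on which the filtered regressor reaches a chosen excitation level suffices for exact noise-free estimation from every initial state. The estimator is finite dimensional and needs no bound on the length of the interval or on the regressor. In the setting of [1], it keeps the convergence deadline and, for two or more parameters, improves the condition number bound.

For the gain (16), we determined the optimal dependence of the dimension on $\epsilon$ among estimators with continuous memory. The optimal dependence on $p$ remains open, as does the best gain from measurement noise.

## References

[1] R. S. Johnson, A. Saoud, and R. G. Sanfelice. Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237, 2026.

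[2] V. Adetola and M. Guay. Finite-time parameter estimation in adaptive control of nonlinear systems. *IEEE Transactions on Automatic Control*, 53(3):807–811, 2008.

[3] M. Hartman, N. Bauer, and A. R. Teel. Robust finite-time parameter estimation using a hybrid systems framework. *IEEE Transactions on Automatic Control*, 57(11):2956–2962, 2012.

[4] R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi, and A. Bobtsov. New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases. arXiv:1908.05125, 2019.

[5] A. Saoud, R. S. Johnson, and R. G. Sanfelice. Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534, 2026.

[6] C. K. Paul, K. Nath, I. N. Kar, D. Efimov, and R. Ushirobira. Robust fixed-time model reference adaptive control. arXiv:2604.20234, 2026.

[7] H. Ríos, D. Efimov, J. A. Moreno, W. Perruquetti, and J. G. Rueda-Escobedo. Time-varying parameter identification algorithms: Finite and fixed-time convergence. *IEEE Transactions on Automatic Control*, 62(7), 2017.

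[8] R. Ortega, A. Bobtsov, and N. Nikolaev. Parameter identification with finite-convergence time alertness preservation. *IEEE Control Systems Letters*, 6:205–210, 2022.

[9] A. Glushchenko and K. Lastochkin. Unknown piecewise constant parameters identification with exponential rate of convergence. arXiv:2203.11685, 2022.

[10] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 31(6), 2002.

[11] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. In *IEEE Symposium on Foundations of Computer Science*, 2007.

[12] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. In *IEEE Symposium on Foundations of Computer Science*, 2020.

[13] G. Golub. Numerical methods for solving linear least squares problems. *Numerische Mathematik*, 7, 1965.

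[14] R. Goebel, R. G. Sanfelice, and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[15] M. S. Crouch, A. McGregor, and D. Stubbs. Dynamic graphs in the sliding-window model. In *European Symposium on Algorithms*, 2013.

[16] R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

## Appendix: Proof of Lemma 4.5

On $I_k$ we have $\dot z_k+\lambda z_k=g$ and $z_k(t_{k-1})=0$. Therefore
$$\int_{I_k}|g|^2ds=\int_{I_k}|\dot z_k|^2ds+\lambda^2\int_{I_k}|z_k|^2ds+\lambda|z_k(t_k)|^2 .$$
By the Cauchy–Schwarz inequality, $\int_{I_k}|\dot z_k|^2ds\ge|z_k(t_k)|^2/\ell_k$. This proves the first inequality.

For the second, write $\sum_kz_k=z+w$ almost everywhere, where
$$z=\sum_k1_{I_k}z_k,\qquad w(t)=\sum_{k:\,t_k\le t}e^{-\lambda(t-t_k)}z_k(t_k).$$
Define the scalar function $h=\sum_k1_{I_k}|z_k(t_k)|/\ell_k$. Since $\lambda\ell_k\le1$ and $1-e^{-1}>1/\sqrt3$, we have for $t\ge t_k$
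$$\mathcal F(1_{I_k}h)(t)=e^{-\lambda(t-t_k)}|z_k(t_k)|\,\frac{1-e^{-\lambda\ell_k}}{\lambda\ell_k}\ge\frac1{\sqrt3}\,e^{-\lambda(t-t_k)}|z_k(t_k)| .$$
Thus $|w|\le\sqrt3\,\mathcal Fh$, and so $\|w\|_{L^2}\le\sqrt3\,\|h\|_{L^2}/\lambda$. A second use of the Cauchy–Schwarz inequality gives
$$\|z+w\|_{L^2}^2\le4\Big(\|z\|_{L^2}^2+\frac{\|h\|_{L^2}^2}{\lambda^2}\Big)=4\sum_k\|z_k\|_k^2 .\qquad∎$$
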